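# SignGD and Adam Drive Two-layer Transformers to the Noise Token of Largest $\ell_1$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2025) proved that a two-layer transformer trained by sign gradient descent (SignGD) fits sparse noisy data quickly and generalizes poorly. Their theorem treats inputs with two tokens, and their evidence for Adam is experimental. We prove a stronger theorem for every fixed context length, and for Adam with momentum as well as SignGD. With three or more tokens, identically distributed noise tokens compete for attention. We show that every row of the attention matrix concentrates on the noise token of largest $\ell_1$ norm, although its relative advantage vanishes as the dimension grows. We also determine the attention paid to the signal throughout training, the leading constant of the time needed to fit the data, and the test loss at that time, which is $\log 2+o(1)$.

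## 1 Introduction

Transformers are usually trained with Adam (Kingma & Ba, 2015), while most analyses of their training dynamics concern gradient descent. Li et al. (2025) narrowed this gap by analyzing SignGD on a softmax attention layer with trainable query, key and value matrices. Each of their inputs has one signal token and one noise token. Their main theorem (Theorem 3.2 there) shows that the training loss converges linearly, the test loss stays of constant order, and attention moves to the noise token.

Two questions remain open in that work. The first concerns longer contexts. In their experiments, all rows of the attention matrix settle on a single noise token (their Appendix B.4). They identify competition among noise tokens as the obstacle to a proof, and sketch extensions only when the noise tokens are identical or one dominates the others (their Appendix F.2). The second question is whether the theorem holds for Adam itself.

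**Our contributions.** We address both questions.

- For every fixed context length and i.i.d. noise tokens, all attention rows select the noise token of largest $\ell_1$ norm. Under SignGD the selection is permanent.
- The same dynamics hold for Adam with any fixed $\beta_1\le\beta_2<1$, for small enough step size and stabilizer, on a horizon that covers the whole selection process.
- For two tokens, we replace order bounds by asymptotic formulas. We also weaken the noise assumption and remove the requirement $n=\Omega(m_k^4)$ relating sample size to width.

**Table 1.** The four stages of training.

| Stage | Behavior | Result |
|---|---|---|
| I | The noise tokens of a sample move together. | Lemma 4.3 |
| II | Noise queries select one noise token. | Lemma 4.4 |
| III | Keys follow the signal query, and the selection survives. | Lemma 4.5 |
| IV | The signal query selects the same token. | Lemma 4.6 |

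**Technical novelties.** Constant update magnitudes, query–key sign alignment and majority voting come from Li et al. (2025). Once tokens compete, individual updates become hard to follow. We instead track the *regret* of an attention row, the gap between the best token value and the attended value. The key step is a cancellation: the neurons that disagree with the signal query increase the regret by less than the agreeing neurons decrease it. The argument uses only speed limits and the signs of non-negligible gradients, so it covers both optimizers.

## 2 Preliminaries

**Notations.** The context length $L\ge2$ is fixed and $n\to\infty$. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $L$ and, in estimates of Adam's updates, on $\beta_1,\beta_2$.

**Data model.**

**Definition 2.1.** Let $\mu=(1,0,\dots,0)^\top\in\mathbb R^d$, and draw $y$ uniformly from $\{\pm1\}$. Independently draw $\xi_1,\dots,\xi_{L-1}$, each with i.i.d. $N(0,\sigma_p^2)$ entries on a uniformly random $s$-subset of $\{2,\dots,d\}$ and zeros elsewhere. The input $X$ has columns $y\mu,\xi_1,\dots,\xi_{L-1}$.

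For $L=2$ this is the model of Li et al. (2025). The network is invariant to column order, so we give the signal index $0$.

**Two-layer transformers.** We use the network of Li et al. (2025), with query–key width $m=m_k$:
$$
f(W,X)=\sum_{l=0}^{L-1}v^\top X\,\mathrm{softmax}(X^\top W_K^\top W_Qx^{(l)}),\qquad v=\frac1{m_v}\sum_{r=1}^{m_v}(w_{V,1,r}-w_{V,-1,r}).
$$
Here $x^{(l)}$ is column $l$ of $X$, and $W_Q,W_K\in\mathbb R^{m\times d}$ have rows $w_{Q,j},w_{K,j}$. We write $p_{i,la}$ for the attention that query $l$ pays to token $a$ in training sample $i$.

**Training algorithm.** Let $\ell(x)=\log(1+e^{-x})$. The training loss $L_S$ is the average of $\ell(yf(W,X))$ over $n$ independent samples, and the test loss $L_{\mathcal D}$ is its expectation on a fresh sample. All weights start i.i.d. $N(0,\sigma_0^2)$.

Let $\mathsf g_t$ be the partial derivative of $L_S$ in one weight at step $t\ge0$. SignGD changes that weight by $-\eta\operatorname{sgn}\mathsf g_t$. Adam changes it by $-\eta\mathsf d_t$, where $\mathsf m_{-1}=\mathsf v_{-1}=0$ and
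$$
\mathsf m_t=\beta_1\mathsf m_{t-1}+(1-\beta_1)\mathsf g_t,\quad
\mathsf v_t=\beta_2\mathsf v_{t-1}+(1-\beta_2)\mathsf g_t^2,\quad
\mathsf d_t=\frac{\mathsf m_t/(1-\beta_1^{t+1})}{\sqrt{\mathsf v_t/(1-\beta_2^{t+1})}+\varepsilon_0}.
$$
We fix $0\le\beta_1\le\beta_2<1$ and take $\varepsilon_0>0$.

## 3 Main Results

Put
$$
R=\mathbb E\|\xi_1\|_1=\sqrt{2/\pi}\,\sigma_ps,\qquad\Lambda=\log R,\qquad D=dm_v/\sigma_0 .
$$

**Condition 3.1.** For a sufficiently large constant $A=A(L)$:

1. **[Dimension and sparsity]** $s\ge n^A$ and $d\ge n^3s^2$.
2. **[Noise strength]** $\sigma_p\sqrt s\ge n^{3/2}$.
3. **[Width and initialization]** $\Lambda^A\le m\le\sqrt s$ and $\sigma_0=o(\sigma_p^{-1}s^{-1}m^{-1/2})$.
4. **[Sample size]** $n\ge\Lambda^A$.
5. **[Learning rate]** For SignGD, $\eta\le D^{-A}$. For Adam, $\log(1/\varepsilon_0)\ge D^A$ and $\eta\log(1/\varepsilon_0)\le D^{-A}$.
6. **[Only if $L\ge3$]** $\sigma_p\le\sqrt s$, $m_v\ge n^6$ and $\sigma_0\le n^{-2}\sigma_p^{-1}s^{-1}m^{-1/2}$.

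**Remarks on Condition 3.1.** For SignGD and $L=2$, the condition of Li et al. (2025) implies ours, under the customary convention that $\sigma_p$, $\sigma_0^{-1}$ and $m_v$ are at most polynomial in $d$. They require $\sigma_p\sqrt s=\Omega(n^2)$ and $n=\Omega(m^4)$, whereas here $m$ may exceed $n$. For longer contexts, the permitted noise levels include their smallest level and $\sigma_p=\Theta(1)$.

### 3.1 Training Dynamics Analysis

The query, key and value of a token move at a speed proportional to its $\ell_1$ norm. The noise tokens have speeds within about $s^{-1/2}$ of each other in relative terms, so at first they take attention from the signal as a group. When little attention remains on the signal, the speed differences begin to matter and the fastest token wins.

The signal query is about $R$ times slower. Once the noise rows saturate, it nevertheless controls the key gradients and reverses about half of the winning keys. The selection survives this reversal. The signal row then runs the same competition, on a time scale $\sqrt R$ times longer.

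### 3.2 Convergence and Generalization Analysis

Define
$$
\tau=\eta Rt,\qquad h(x)=\frac1{1+(L-1)e^x},\qquad a_i^*=\arg\max_a\|\xi_{i,a}\|_1,\qquad T_{\rm attn}=\frac2\eta\sqrt{\frac{\Lambda}{mR}} .
$$

**Theorem 3.2.** Under Condition 3.1, the following hold with probability $1-O(n^{-2/5})$. They are uniform over the samples, over all $t\ge0$ for SignGD, and over $0\le t\le2T_{\rm attn}$ for Adam.

1. **[Training loss]** The margins satisfy
$$
y_if(W^{(t)},X_i)=(2+o(1))\,\tau\,\big[L-(L-1)h(m\tau^2)-h(m\tau^2/R)\big]+o(1).
$$
In particular, $L_S\le e^{-\tau}$ when $\tau\ge1$. For fixed $\epsilon\in(0,\log2)$, the first step $T$ with $L_S\le\epsilon$ satisfies
$$
T=(1+o(1))\,\frac{L}{2(L^2-1)\,\eta R}\,\log\frac1{e^\epsilon-1}.
$$
2. **[Test loss]** $L_{\mathcal D}(W^{(t)})=\log2+o(1)$ whenever $\tau=o(\min\{R,\sqrt{d/n}\})$, and in particular at $t=T$.
3. **[Noise memorization of value]** $\langle v^{(t)},y_i\xi_{i,a}\rangle=(2+o(1))\tau+o(1)$ and $\langle v^{(t)},\mu\rangle=(2\tau+o(1))/R$.
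4. **[Attention to the signal]** $p_{i,l0}=h(m\tau^2)+o(1)$ for $l\ge1$, and $p_{i,00}=h(m\tau^2/R)+o(1)$.
5. **[Token selection]** For $t\ge T_{\rm attn}/\sqrt R$ and $l\ge1$, we have $p_{i,la_i^*}\ge1-O(n^{-1/10})$. For $t\ge T_{\rm attn}$ and every $l\ge0$,
$$
p_{i,la_i^*}\ge1-\exp(-mR\eta^2t^2/2).
$$

**Comparison with the two-token theorem.** For SignGD and $L=2$, these statements imply all four conclusions of Li et al. (2025). Part 1 shows that their bound on $T$ has the right order. Part 4 shows that their bound on $T_{\rm attn}$ is tight up to logarithmic factors.

**The norm matters.** For $L=3$, the central limit theorem shows that the largest noise tokens in $\ell_1$ and in $\ell_2$ differ with probability tending to $\pi^{-1}\arccos(1/\sqrt{\pi-2})\approx0.11$. Part 5 is therefore false with $\ell_2$ in place of $\ell_1$.

## 4 Proof Sketch

We usually omit the sample index and write $*$ for $a_i^*$. Set $\bar x_0=\mu$ and $\bar x_a=y_i\xi_{i,a}$, and define
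$$
q_{jl}=\langle w_{Q,j},\bar x_l\rangle,\quad k_{ja}=\langle w_{K,j},\bar x_a\rangle,\quad U_a=\langle v,\bar x_a\rangle,\quad r_a=\|\bar x_a\|_1/R,\quad\rho=r_0=1/R.
$$
Variables with token index $0$ are shared by all samples. The logits are $z_{la}=\sum_jq_{jl}k_{ja}$. The margin is $M_i=\sum_l\bar U_l$, where $\bar U_l=\sum_ap_{la}U_a$. We call its partial derivatives *forces*:
$$
F^Q_{jl}=\sum_ap_{la}(U_a-\bar U_l)k_{ja},\qquad F^K_{ja}=\sum_lp_{la}(U_a-\bar U_l)q_{jl}.
$$
With $w_i=-\ell'(M_i)$, the *vote* on $q_{j0}$ is $V_j=\sum_iw_iF^Q_{i,j0}/\sum_iw_i$.

**Definition 4.1.** Let $\zeta=D^{-200}$ and $\tau_{\rm end}=4\sqrt{\Lambda/(m\rho)}$. A *sign flow* is a Lipschitz path $(q,k,U)$ on $[0,\tau_{\rm end}]$, starting at the initialization, with $U_a'=2r_a$, $|q_{jl}'|\le r_l$ and $|k_{ja}'|\le r_a$. Almost everywhere it also satisfies:

- $k_{ja}'=r_a\operatorname{sgn}F^K_{ja}$ if $a\ge1$ and $|F^K_{ja}|>\zeta$;
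- $q_{jl}'=r_l\operatorname{sgn}F^Q_{jl}$ if $l\ge1$ and $|F^Q_{jl}|>\zeta(1-\max_ap_{la})$;
- $q_{j0}'=\rho\operatorname{sgn}V_j$ if $|V_j|>\zeta$.

All lemmas in this section hold on the event of Lemma B.1.

**Lemma 4.2.** The linear interpolation of SignGD is a sign flow. Up to time $\tau_{\rm end}$, the variables of Adam stay within $\zeta$ of a sign flow.

We now fix a sign flow. Let $\theta>0$ be a small constant depending on $L$. The constants $c,C$ do not depend on $\theta$, and $A$ is chosen after $\theta$. Put
$$
(\Lambda_0,\gamma)=\begin{cases}(\Lambda,\ 1/2),&L=2,\\(\tfrac12\log s,\ n^{-7/5}s^{-1/2}),&L\ge3,\end{cases}\qquad\Gamma=e^{-\Lambda_0},\qquad\lambda=n^{-1/20}\gamma,
$$
$$
\hat\tau=\sqrt{\Lambda_0/m},\qquad\tau_1=\sqrt{1-2\theta^2}\,\hat\tau,\qquad\tau_2=1.75\hat\tau,\qquad\tau_3=\tau_1/\sqrt\rho .
$$

Let $B=C_0\sigma_0\sigma_p\sqrt{s\Lambda}$ for a large constant $C_0$. For a neuron $j$ and a sample $i$, write $\hat Q=\sum_{l\ge1}q_{jl}$, $\hat K=\sum_{a\ge1}k_{ja}$ and $b_{ji}=\operatorname{sgn}(\hat Q(0)+\hat K(0))$. We use three terms.

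- The pair $(j,i)$ is *regular* if $\big||\hat Q(0)|-|\hat K(0)|\big|\ge n^{-3/2}\sqrt\Lambda\,B$.
- Neuron $j$ is *tame* if all its pairs are regular and $\alpha_j=\operatorname{sgn}\sum_ib_{ji}$ is nonzero.
- A tame neuron is *aligned* with sample $i$ if $b_{ji}=\alpha_j$.

For $\tau\ge\tau_1$, define the normalized values and the regrets by
$$
u_a=\frac{U_a}{2\tau},\qquad\bar u_l=\sum_ap_{la}u_a,\qquad g_l=u_*-\bar u_l,\qquad G=\sum_{l\ge1}g_l .
$$

### 4.1 Stage I. Noise Tokens Move Together

**Lemma 4.3.** For $\tau\le\tau_1$ and $l\ge1$, $p_{l0}=(1+o(1))h(m\tau^2)$. At time $\tau_1$:

1. Regular pairs have $q_{jl}=b_{ji}r_l\tau_1+O(B)$ and $k_{ja}=b_{ji}r_a\tau_1+O(B)$ for $l,a\ge1$.
2. Tame neurons have $q_{j0}=(\alpha_j+o(1))\rho\tau_1$.
3. $G\le\Gamma^{1-3\theta^2}$.

Negating all queries and keys of one neuron preserves the logits and the rules of a sign flow. From now on we may therefore assume $\alpha_j=1$ for every tame $j$. We will maintain
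$$
q_{j0}\ge\rho\tau/10\quad\text{for every tame }j.\tag{H}
$$
By the speed limit, (H) holds strictly on $[\tau_1,1.8\hat\tau]$.

### 4.2 Stage II. Noise Queries Select a Token

**Lemma 4.4.** Each sample has times $\tau_1\le\tau'\le\tau''\le1.74\hat\tau$ such that $\tau'\le\tau_1+C\theta^2\hat\tau$, $G$ decreases on $[\tau_1,\tau'']$, and $G(\tau')\le\lambda$. From $\tau''$ on, as long as (H) holds, $G\le C\rho g_0$ and every aligned neuron satisfies
$$
q_{jl}\ge r_l\tau-C\theta^2\hat\tau\quad(l\ge1),\qquad k_{j*}-k_{ja}\ge(1-o(1))(r_*-r_a)\tau\quad(a\ne*).\tag{1}
$$

### 4.3 Stage III. Keys Follow the Signal Query

**Lemma 4.5.** Property (H) holds up to $\tau_3$, and $p_{00}=(1+o(1))h(m\rho\tau^2)$ for $\tau\le\tau_3$. On $[\tau_2,\tau_3]$, tame neurons satisfy $q_{j0}=\rho(\tau+O(\hat\tau))$ and $k_{ja}=r_a\tau+O(\hat\tau)$ for $a\ge1$.

### 4.4 Stage IV. The Signal Query Selects the Same Token

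**Lemma 4.6.** On $[\tau_3,\tau_{\rm end}]$, (H) holds and $g_0=o(1)$. For $\tau\ge2\tau_3$, tame neurons satisfy $q_{j0}\ge0.9\rho\tau$ and $k_{j*}-k_{ja}\ge0.9\tau$ for $a\ne*$. For $\tau\ge4\tau_3$, they also satisfy $q_{jl}\ge0.4\tau$ for $l\ge1$.

In this stage the weights $w_i$ may be very unequal, so one sample can control the vote. We show that either the sample of largest regret improves whatever the vote is, or all samples vote the same way.

## 5 Conclusion and Limitations

At every fixed context length, SignGD and Adam memorize sparse noise by sending all attention to the noise token of largest $\ell_1$ norm.

**Limitations.** The proof needs disjoint noise supports and a fixed $L$. We do not know how far item 6 of Condition 3.1 can be relaxed. For Adam, the horizon is finite, and the stabilizer is exponentially small because the gradients at $T_{\rm attn}$ are. The step size is small enough that gradients vary little within Adam's memory, so we do not cover the differences from SignGD that Li et al. (2025) observe at larger steps. As in their theorem, generalization is measured by the logistic loss and not by the classification error.

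# Appendix

## A Detailed Related Work

**Training dynamics of transformers.** The closest work is Li et al. (2025). Our Stage I adapts their early stages, and the reversal of keys and then queries is their discovery for $L=2$. Jiang et al. (2024) analyze gradient descent with trainable queries and keys and several noise tokens, one of which is given a larger variance. Magen et al. (2024) study benign overfitting of single-head attention under gradient descent.

Tarzanagh et al. (2023) and Vasudeva et al. (2024) relate token selection under Euclidean gradient methods to margin maximization. Varre et al. (2026) prove one-hot limits for gradient flow when the logits are free parameters. In our setting the logits are coupled through shared keys and a signal query common to all samples.

**Understanding Adam.** Ma et al. (2021) and Zou et al. (2023) compare small-step Adam with sign descent. The latter also use disjoint noise supports, for convolutional networks. Our proof needs a sharp speed limit even where a gradient changes sign. The telescoping argument that provides it, Lemma C.1(a), is due to Xie & Li (2024, Lemma 4.2). The comparison with the radial direction in Appendix D.4 is familiar from margin analyses such as Lyu & Li (2020).

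## B Preliminary Lemmas

Let $B_0=B/(\sigma_p\sqrt s)$. Condition 3.1 gives
$$
\Gamma^3\le\rho\le\Gamma\le s^{-1/2},\quad m\rho\le2n^{-3/2},\quad\rho\le2n^{-1/10}\gamma,\quad\lambda\ge\Gamma^{1+\theta^2},\quad R\le D,
$$
$$
B=o(\hat\tau/\sqrt s),\qquad B=o(\gamma\hat\tau),\qquad B_0\le n^{-3/2}B,\qquad B_0=o(\rho\hat\tau).
$$
We use these relations without further comment.

**Lemma B.1.** With probability $1-O(n^{-2/5})$, the following hold for all samples.

(a) All noise supports are disjoint, all nonzero noise entries have magnitude at least $\sigma_p/d^2$, and $\|\xi_{i,a}\|_2\asymp\sigma_p\sqrt s$. Also $|r_a-1|\le C\sqrt{\Lambda/s}$ for $a\ge1$, and $r_*-r_a\ge\gamma$ for $a\ne*$.

(b) Initially, $|q_{jl}|,|k_{ja}|\le B$, $|U_a|\le B/\sqrt{m_v}$, $|q_{j0}|,|k_{j0}|,|U_0|\le B_0$ and $\|v\|_2^2\le C\sigma_0^2d$.

(c) There are at most $m/\Lambda^3$ irregular pairs in total, and at most $m/\Lambda^3$ neurons are not tame. Each sample has at least $m/2-2m/\Lambda^3$ aligned neurons.

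*Proof.* Some two supports meet with probability $O(n^2s^2/d)=O(1/n)$. Some nonzero entry is too small with probability $O(ns/d^2)$. The norm bounds and (b) follow from Gaussian concentration and a union bound, since $\log(mn)=O(\Lambda)$.

For distinct $a,b\ge1$, the Berry–Esseen theorem gives
$$
\mathbb P(|r_a-r_b|\le\gamma)=O(\gamma\sqrt s+s^{-1/2})=O(n^{-7/5}).
$$
A union bound completes (a).

Condition on data satisfying (a). The variables $\hat Q(0),\hat K(0)$ of all pairs are independent centered Gaussians with standard deviation $\asymp B/\sqrt\Lambda$. Hence the $b_{ji}$ are independent uniform signs. A pair is irregular with probability $O(n^{-3/2}\Lambda)$, and $\mathbb P(\alpha_j=0)=O(n^{-1/2})$. By Markov's inequality, the first two claims of (c) fail with probability $O(n^{-1/2}\Lambda^4)=O(n^{-2/5})$.

The event $b_{ji}\sum_{i'\ne i}b_{ji'}\ge0$ has probability at least $1/2$ and implies $b_{ji}=\alpha_j$. By Hoeffding's inequality, it holds for at least $m/2-m/\Lambda^3$ neurons for every $i$, except with probability $ne^{-2m/\Lambda^6}\le1/n$. Discarding the non-tame neurons proves the last claim. ∎

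## C Gradient

Consider a coordinate $\iota$ in the support of a noise token $\bar x_a$ of sample $i$. By disjointness, the negative partial derivatives of $L_S$ in $w_{Q,j}[\iota]$, $w_{K,j}[\iota]$ and $w_{V,\pm1,r}[\iota]$ are
$$
\frac{w_i}nF^Q_{ja}\,\bar x_a[\iota],\qquad\frac{w_i}nF^K_{ja}\,\bar x_a[\iota],\qquad\pm\frac{w_i}{nm_v}\sum_lp_{la}\,\bar x_a[\iota].\tag{2}
$$
For the first coordinate, take $a=0$ and sum over $i$. All other coordinates have zero gradient and never move.

**Lemma C.1.** Let $\varepsilon_0\le\delta=o(1)$, and suppose $|\mathsf g_t|\le1/\varepsilon_0$ up to the end of a block of $N$ consecutive steps.

(a) We have $|\mathsf d_t|\le C$, even without the gradient bound. Over the block, $\sum|\mathsf d_t|\le N+C\log(1/\varepsilon_0)$.

(b) If $|\mathsf g_t/\bar{\mathsf g}-1|\le\delta$ on the block for some $|\bar{\mathsf g}|\ge\varepsilon_0/\delta$, then $\sum|\mathsf d_t-\operatorname{sgn}\bar{\mathsf g}|\le C\delta N+C\log(1/\varepsilon_0)$.

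*Proof.* Set $\mathsf g_t=\mathsf v_t=0$ for $t<0$, and let $\mathsf V_t=\mathsf v_t+\varepsilon_0^2$. Then $\mathsf g_t^2+\varepsilon_0^2=(\mathsf V_t-\beta_2\mathsf V_{t-1})/(1-\beta_2)$. Jensen's inequality gives $\mathsf m_t^2\le(1-\beta_1)\sum_{k\ge0}\beta_1^k(\mathsf g_{t-k}^2+\varepsilon_0^2)$, which rearranges to
$$
\frac{\mathsf m_t^2}{\mathsf V_t}\le1+\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{k\ge1}\beta_1^{k-1}\Big(1-\frac{\mathsf V_{t-k}}{\mathsf V_t}\Big).
$$
The right side is bounded above by a constant. Each bracket is at most $\log(\mathsf V_t/\mathsf V_{t-k})$, whose sum over the block is at most $k\log(2/\varepsilon_0^4)$. Since $|\mathsf d_t|\le(1+C\beta_1^{t+1})|\mathsf m_t|/\sqrt{\mathsf V_t}$ and $|x|\le(1+x^2)/2$, part (a) follows.

After $C\log(1/\varepsilon_0)$ steps of the block, earlier times have total weight at most $\varepsilon_0^6$ in both moving averages. The bias-corrected averages then equal $\bar{\mathsf g}(1+O(\delta))$ and $\bar{\mathsf g}^2(1+O(\delta))$. Thus $\mathsf d_t=\operatorname{sgn}\bar{\mathsf g}+O(\delta)$, which proves (b). ∎

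**Proof of Lemma 4.2.** Updates are bounded, so all variables are at most $D$ in magnitude on the horizon. Suppose each variable changes by at most $x\le D^{-10}$. Then each logit changes by $O(D^2x)$. Each $p_{la}$, $1-\max_ap_{la}$ and $w_i$ changes by a factor $1+O(D^3x)$. Note that
$$
F^Q_{jl}=\sum_{a<b}p_{la}p_{lb}(U_a-U_b)(k_{ja}-k_{jb}),\qquad\sum_{a<b}p_{la}p_{lb}\le1-\max_ap_{la}.
$$
Consequently, each force or vote in Definition 4.1 changes by $O(D^5x/\zeta)$ times its threshold.

For SignGD, a force above its threshold therefore has the same sign as at the preceding iterate. The claim follows from (2).

For Adam, put $\delta=D^{-210}$ and use blocks of $\lceil\delta^{-1}\log(1/\varepsilon_0)\rceil$ steps. Each block lasts at most $\delta^3$ in $\tau$. Define a path with $U_a'=2r_a$ and with constant query and key velocities on each block, as follows.

- If the relevant force or vote of Adam exceeds half its threshold at the start of the block, use full speed in its direction.
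- Otherwise, and always for $k_{j0}$, use Adam's average velocity on the block, truncated to the speed limit.

In the first case, the gradient coordinates (2) vary by a relative amount at most $\delta$ on the block, and their magnitudes lie in $[e^{-D^4},D^4]$. The same holds for the value gradients. Lemma C.1(b) shows that the chosen velocity is within $O(\delta)$ of Adam's average velocity. In the second case this follows from Lemma C.1(a).

The path thus stays within $O(\delta D)\le\zeta$ of Adam. Since $D^6\delta=o(\zeta)$, a force of the path that exceeds its threshold corresponds to a force of Adam, at the start of the block, that has the same sign and exceeds half its threshold. Hence the path is a sign flow. ∎

## D Proofs

### D.1 Preparations

Differential inequalities hold almost everywhere. When we assume a bound and derive a strict improvement of it, the bound persists by continuity. Whenever we conclude that a variable moves at full speed, the stated estimates bound its force below by $D^{-100}$, multiplied by $1-\max_ap_{la}$ for a noise query. The thresholds of Definition 4.1 are therefore met.

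For $\tau_1\le\tau\le\tau_{\rm end}$, the speed limits give
$$
|q_{jl}|,|k_{ja}|\le(1+o(1))\tau,\qquad|q_{j0}|,|k_{j0}|\le(1+o(1))\rho\tau.
$$
Hence $p_{0a}\ge\rho^{33}$ for every $a$, and $g_0\ge p_{00}/2\ge\rho^{34}$. Non-tame neurons contribute $O(\Lambda^{-2})$ to each logit $z_{0a}$, and $z_{00}=o(1)$. Moreover,
$$
u_a=r_a+o(\gamma),\qquad u_*-u_a\ge\gamma/2\ \ (a\ne*),\qquad|u_a-u_b|\le\Gamma^{1-\theta^2}\ \ (a,b\ge1).\tag{3}
$$

Put $\kappa_{la}=p_{la}(u_a-\bar u_l)$. Then $\sum_a\kappa_{la}=0$, $\kappa_{l*}=p_{l*}g_l$ and $\sum_a|\kappa_{la}|\le2g_l$. Define
$$
\phi_{jl}=\sum_a\kappa_{la}k_{ja},\qquad\psi_{ja}=\sum_{l\ge1}\kappa_{la}q_{jl},\qquad\chi_{ja}=\kappa_{0a}q_{j0},\qquad P_l=\sum_jr_l|\phi_{jl}|.
$$
Thus $F^Q=2\tau\phi$ and $F^K=2\tau(\psi+\chi)$. Since $|(u_*-u_a)'|\le B/\tau^2=o(\gamma/\tau)$, differentiation gives
$$
\begin{aligned}
G'&=-\sum_{j,\,l\ge1}\phi_{jl}q_{jl}'-\sum_{j,a}\psi_{ja}k_{ja}'+o(G/\tau),\\
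g_0'&=-\sum_j\phi_{j0}q_{j0}'-\sum_{j,a}\chi_{ja}k_{ja}'+o(g_0/\tau).
\end{aligned}\tag{4}
$$
In particular,
$$
|g_0'|\le(Cm\rho\tau+1/\tau)g_0.\tag{5}
$$

For $l,a\ge1$, Definition 4.1 gives $\phi_{jl}q_{jl}'=r_l|\phi_{jl}|$ and $(\psi_{ja}+\chi_{ja})k_{ja}'=r_a|\psi_{ja}+\chi_{ja}|$, up to errors whose total is $O(m\zeta/\tau)\le\rho^{100}$. Using $|\chi_{ja}|\le C\rho\tau g_0$ and $|\psi_{j0}k_{j0}'|\le C\rho\tau G$, we obtain
$$
G'\le-\sum_{l\ge1}P_l-\sum_{j,\,a\ge1}r_a|\psi_{ja}|+Cm\rho\tau g_0+o(m\tau G).\tag{6}
$$

Suppose $p_{l*}\ge1/(2L)$ for all $l\ge1$. Suppose also that, in at least $m/3$ neurons, the noise queries have a common sign and magnitude at least $\tau/2$. These neurons have $|\psi_{j*}|\ge\tau G/(4L)$, so
$$
G'\le-cm\tau G+Cm\rho\tau g_0.\tag{7}
$$

Call row $l$ *locked* if $g_l\le2\lambda$. By (3), a locked row has $1-p_{l*}\le2g_l/\gamma=o(1)$ and $\kappa_{la}\le-\gamma p_{la}/4$ for $a\ne*$. Therefore
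$$
\phi_{jl}=\sum_{a\ne*}|\kappa_{la}|(k_{j*}-k_{ja}),\qquad\sum_{a\ne*}|\kappa_{la}|=\kappa_{l*}=(1-o(1))g_l.\tag{8}
$$

### D.2 Stage I: Proof of Lemma 4.3

**Step 1: sign alignment.** Let $\tau_0=C_1B$ for a large constant $C_1$, and fix a regular pair with $b=b_{ji}$. On $[0,\tau_0]$, noise variables are $O(B)$, signal variables are $O(n^{-3/2}B)$, and $p_{la}=1/L+O(n^{-2})$.

The function $\Delta=U_1-U_0$ is affine with slope $2+o(1)$. Call a time *good* if $|\Delta|\ge n^{-3/2}B$. Good times form at most two intervals, and the remaining times have measure $O(n^{-3/2}B)$. For $a\ge1$ we have $|U_a-U_1|=O(n^{-3}B)$, using $m_v\ge n^6$ when $L\ge3$. At good times it follows that, for $l,a\ge1$,
$$
F^K_{ja}=\frac\Delta{L^2}\big(\hat Q+O(n^{-3/2}B)\big),\qquad F^Q_{jl}=\frac\Delta{L^2}\big(\hat K+O(n^{-3/2}B)\big).
$$
Take $\nu=Cn^{-3/2}B$ with $C$ large. At good times, all noise keys move at full speed in direction $\operatorname{sgn}(\Delta\hat Q)$ if $|\hat Q|>\nu$. The symmetric statement holds for the queries.

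By symmetry, assume $|\hat Q(0)|>|\hat K(0)|$, so $b=\operatorname{sgn}\hat Q(0)$. While $b\hat Q>\nu$, the sum $\hat K$ moves monotonically at full speed on each good interval. Hence it spends time $O(\nu)$ in $[-\nu,\nu]$. At all other good times, $|\hat Q|'=|\hat K|'$. Thus $|\hat Q|-|\hat K|$ changes by $O(\nu)$, and regularity keeps $b\hat Q>2\nu$ throughout $[0,\tau_0]$.

All times after $3B$ are good and have $\Delta>0$. So $b\hat K>\nu$ from a time $C'B$ on, with $C'$ independent of $C_1$. From then on, all noise queries and keys move at full speed in direction $b$. For $C_1$ large, $bq_{jl}$ and $bk_{ja}$ exceed $2\tau_0/3$ at time $\tau_0$.

**Step 2: joint growth.** On $[\tau_0,\tau_1]$, assume for $l,a\ge1$ that $p_{la}\ge1/(2L)$, and that $bq_{jl},bk_{ja}\ge\tau/2$ for regular pairs. We claim that
$$
\max_{a,a'\ge1}|U_a-U_{a'}|+|q_{j0}|=o(p_{l0}\tau)\qquad(l\ge1).
$$
For $\tau\le m^{-1/2}$, the logits are bounded, so $p_{l0}\ge c$, while the left side is $o(\tau)$. For larger $\tau$, the speed limits give $p_{l0}\ge\Gamma^{1-2\theta^2+o(1)}$, while the left side is $O(\sqrt\Lambda\,\Gamma\tau)$. This proves the claim.

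Since $U_a-U_0\ge\tau$, we get $U_a-\bar U_l\ge p_{l0}\tau/2$ for $l,a\ge1$. The signal row contributes only $O(\tau|q_{j0}|)$ to $F^K_{ja}$. Also
$$
F^Q_{jl}=\sum_{a\ge1}p_{la}(U_a-\bar U_l)(k_{ja}-k_{j0}).
$$
Both forces therefore have sign $b$ and magnitude at least $c\rho\tau^2$. So regular pairs keep moving at full speed, which gives assertion 1.

Let $N_i$ be the number of irregular pairs of sample $i$. For $l,a\ge1$,
$$
z_{la}=m\tau^2+O\big(\Lambda^{3/2}s^{-1/2}+N_i\hat\tau^2\big),\qquad z_{l0}=O(\Lambda s^{-1/2}).\tag{9}
$$
The errors are $o(1)$. This improves the assumed bound on $p_{la}$ and gives the formula for $p_{l0}$. With (3), it also gives assertion 3.

**Step 3: the vote.** Let $\hat\tau/n\le\tau\le\tau_1$, and let $j$ be tame. Up to errors $O(n^{-2}\tau)$, we have $U_a=2\tau$ and $k_{ja}=b_{ji}\tau$ for $a\ge1$, and $U_0=k_{j0}=0$. Also $p_{0a}=1/L+O(n^{-2})$. Hence
$$
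F^Q_{i,j0}=2\tau^2\frac{L-1}{L^2}\big(b_{ji}+O(n^{-2})\big).
$$
By (9), there is an $\bar M$ independent of $i$ with $|M_i-\bar M|\le C(n^{-2}+N_i\hat\tau^2)$. These errors sum to $o(1)$. The function $\log(-\ell')$ is 1-Lipschitz, so
$$
V_j\text{ equals }\sum_ib_{ji}+o(1)\text{ times a positive factor of order }\tau^2/n.
$$
The sum is a nonzero integer. Thus $q_{j0}'=\alpha_j\rho$, and assertion 2 follows from $B_0=o(\rho\hat\tau)$. ∎

### D.3 Stage II: Proof of Lemma 4.4

Let $\tau'$ and $\tau''$ be the first times in $[\tau_1,\infty)$ at which $G\le\lambda$ and $G\le C_2\rho$, respectively. Here $C_2$ is a large constant.

**Step 1: locking.** Until $\min\{\tau',1.1\tau_1\}$, the speed limit keeps $bq_{jl}\ge\tau/2$ for regular pairs. Assume $p_{l*}\ge1/(2L)$ for $l\ge1$. Then
$$
b\psi_{j*}\ge\frac{\tau G}{4L}\ge\frac{C_2\rho\tau}{4L}\ge2|\chi_{j*}|.\tag{10}
$$
So $k_{j*}$ moves at full speed in direction $b$, and $bk_{j*}=r_*\tau+O(B)$. As $|k_{ja}|\le r_a\tau+B$, this gives
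$$
b(k_{j*}-k_{ja})\ge(1-o(1))(r_*-r_a)\tau\qquad(a\ne*).\tag{11}
$$
Irregular pairs contribute $o(1)$ to the logits. Hence $p_{l*}\ge(1-o(1))/L$, and the assumption persists.

Since $\rho=o(\lambda)$, (7) gives $G'\le-cm\tau G$. The ratio $G(\tau_1)/\lambda$ is at most $\Gamma^{-4\theta^2}$. Therefore $\tau'-\tau_1\le C\theta^2\hat\tau<0.1\tau_1$.

**Step 2: decay to the level $\rho$.** On $[\tau',\tau'']$, assume that the noise rows are locked and that $bq_{jl}\ge\tau/2$ for regular pairs. Then (10) and (11) still hold. By (8), the noise queries move at full speed in direction $b$, so $bq_{jl}\ge r_l\tau-C\theta^2\hat\tau$.

The sign of $\kappa_{la}$ does not depend on $l\ge1$. Each regular pair therefore satisfies
$$
\sum_{a\ge1}|\psi_{ja}|\ge(1-C\theta^2)\tau\sum_{l,a\ge1}|\kappa_{la}|,\qquad|\phi_{jl}|\ge(1-o(1))\tau|\kappa_{l0}|.
$$
We have $\sum_a|\kappa_{la}|=(2-o(1))g_l$. For $C_2$ large, (6) now gives
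$$
G'\le-(2-C\theta^2)m\tau\,(G-C_2\rho/2).
$$
So the assumptions persist. Integrating from $\tau'$, where $G\le\Gamma^{1-3\theta^2}$, yields
$$
G-C_2\rho/2\le\exp(-m\tau^2+C\theta^2\Lambda_0)\qquad(\tau\le\min\{\tau'',1.74\hat\tau\}).
$$
Because $1.74^2>3$ and $\rho\ge\Gamma^3$, we conclude that $\tau''\le1.74\hat\tau$.

**Step 3: persistence.** Let $\Xi=G/(\rho g_0)$. At $\tau''$ the signal row is nearly uniform, so $g_0\ge c$ and $\Xi\le C$. Assume (H), that the noise rows are locked, and that aligned neurons have $q_{jl}\ge\tau/2$ for $l\ge1$.

For an aligned neuron, $\psi_{j*}\ge0$ and $2\tau\chi_{j*}\ge\rho^{70}$. Its key $k_{j*}$ keeps increasing at full speed, so (11) holds with $b=1$. By (8), its noise queries also increase at full speed. This gives (1).

Finally, (5) and (7) give $\Xi'\le m\tau(-c\Xi+C)$. Thus $\Xi\le C$ and $G=O(\rho)=o(\lambda)$, so the rows stay locked. ∎

### D.4 Stage III: Proof of Lemma 4.5

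The next lemma is the cancellation described in the introduction. In it we take $\operatorname{sgn}0=1$, and set $e_0=r_0$ and $e_a=r_a\operatorname{sgn}\kappa_{0a}$ for $a\ge1$. Note that $e_*=r_*$.

**Lemma D.1.** From $\tau''$ on, as long as (H) holds,
$$
G'\le-\sum_{l\ge1}P_l+Cm\Big(\theta^2\hat\tau+\frac\tau{\Lambda^3}\Big)\sum_{l\ge1}S_l-J+o(G/\tau)+\rho^{100},\tag{12}
$$
where
$$
S_l=\sum_{a\ne*}|\kappa_{la}|(r_*-e_a)\in[0,3g_l],\qquad J=\sum_{j\text{ tame}}\chi_{j*}(r_*-k_{j*}')\ge0.
$$

*Proof.* Let $\varsigma_j=\operatorname{sgn}q_{j0}$. For $a\ge1$, the velocity $\varsigma_je_a$ respects the speed limit and satisfies $\chi_{ja}\varsigma_je_a=r_a|\chi_{ja}|$. Up to the threshold error, $k_{ja}'$ maximizes its product with $\psi_{ja}+\chi_{ja}$. Comparing the two velocities gives, up to that error,
$$
\psi_{ja}k_{ja}'\ge\psi_{ja}\varsigma_je_a+\big(r_a|\chi_{ja}|-\chi_{ja}k_{ja}'\big).
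$$
The brackets are nonnegative, and those with $a=*$ and $j$ tame sum to $J$. For $a=0$, replacing $k_{j0}'$ by $\varsigma_je_0$ costs at most $C\rho\tau\sum_{l\ge1}|\kappa_{l0}|\le C\rho\tau\sum_{l\ge1}S_l$ per neuron.

Since the noise rows are locked,
$$
\sum_{j,a}\psi_{ja}\varsigma_je_a=\sum_{l\ge1}S_l\sum_j\varsigma_jq_{jl}.
$$
At least $m/2-2m/\Lambda^3$ neurons are aligned. By (1), each contributes at least $r_l\tau-C\theta^2\hat\tau$ to the inner sum. Every other neuron contributes at least $-r_l\tau-B$. The inner sum is therefore at least $-Cm(\theta^2\hat\tau+\tau/\Lambda^3)$. Substituting into (4) proves (12). ∎

We now work up to $\tau_3$, for as long as (H) holds.

**Step 1: the noise rows stop influencing the keys.** The speed limits give $p_{00}\ge\Gamma^{1-2\theta^2+o(1)}$. By (3),
$$
\kappa_{0a}\ge p_{0a}p_{00}/2>0\qquad(a\ge1),\tag{13}
$$
so $e_a=r_a$ for every $a$. We bound $P_l$ from below in two ways. First, (1) and (8) give $P_l\ge m\tau S_l/3$. Second, since $|q_{jl}|\le2r_l\tau$,
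$$
P_l\ge\frac1{2\tau}\sum_j\phi_{jl}q_{jl}=\frac1{2\tau}\sum_{a\ne*}|\kappa_{la}|\log\frac{p_{l*}}{p_{la}}\ge\frac{c\log n}\tau\,g_l .
$$
The last step uses $p_{la}\le2G/\gamma\le Cn^{-1/10}$.

Apply each bound to half of $P_l$. For small $\theta$, the first absorbs the term containing $S_l$ in (12). Thus $G'\le-(c\log n)G/\tau+\rho^{100}$, and
$$
G\le C_2\rho(\tau''/\tau)^{c\log n}+\rho^{99}.
$$
It follows that $G=o(\rho p_{00})$ for $\tau\ge\tau_2$. Indeed, if $m\rho\tau^2\le1$, then $p_{00}\ge c$ and $\tau''/\tau\le174/175$. Otherwise $\tau''/\tau\le\rho^{1/3}$, so $G\le2\rho^{99}$.

**Step 2: all noise keys of tame neurons increase.** At $\tau_2$ the signal row is nearly uniform. Assume $p_{0a}\ge1/(2L)$ for $a\ge1$. For tame $j$, (13) and (H) give $\chi_{ja}\ge c\rho\tau p_{00}$, whereas $|\psi_{ja}|\le C\tau G=o(\rho\tau p_{00})$. Hence $k_{ja}'=r_a$ after $\tau_2$, and $k_{ja}=r_a\tau+O(\hat\tau)$.

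Define
$$
Y=\tau\sum_{j\text{ tame}}q_{j0}\ge0,
$$
which is the same for all samples. Since $m\rho\tau\hat\tau=o(1)$, we get $z_{0a}=Y+o(1)$ for $a\ge1$. So $p_{0a}\ge(1-o(1))/L$, and the assumption persists.

**Step 3: the vote is positive.** Fix a tame $j$. We bound its noise keys at $\tau_2$, with errors $O(\theta^2\hat\tau)$.

If $b_{ji}=1$, then $k_{j*}\ge\tau_2$, and the speed limit gives $k_{ja}\ge2\tau_1-\tau_2$ for the other noise keys.

If $b_{ji}=-1$, then $k_{j*}\ge-\tau_2$. On $[\tau',\tau_2]$ the noise rows are locked, and the noise queries are negative by the speed limit. For a noise token $a\ne*$, this gives $\psi_{ja}\ge0$, while $\chi_{ja}\ge c\rho\tau$. That key increases at full speed on this interval, so $k_{ja}\ge-(2\tau_1-\tau_2)$ at $\tau_2$.

In both cases,
$$
\sum_{a\ge1}k_{ja}(\tau_2)\ge b_{ji}\big[\tau_2+(L-2)(2\tau_1-\tau_2)\big]-C\theta^2\hat\tau .
$$
The bracket is positive, and $\sum_ib_{ji}>0$. On $[1.8\hat\tau,4\hat\tau]$ we have $w_i=1/2+o(1)$ and $\kappa_{0a}=L^{-2}+o(1)$ for $a\ge1$. Step 2 then gives
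$$
\frac{V_j}{2\tau}\ge\frac{(L-1)(\tau-\tau_2)-C\theta^2\hat\tau}{L^2}\ge c\hat\tau .
$$
After $4\hat\tau$, every sample has $k_{ja}-k_{j0}\ge\tau/9$ for $a\ge1$. By (13), $\phi_{j0}\ge cp_{00}\tau$ for every sample.

Thus $q_{j0}'=\rho$ from $1.8\hat\tau$ on, and (H) persists up to $\tau_3$. Moreover $q_{j0}=\rho(\tau+O(\hat\tau))$, so $Y=m\rho\tau^2+o(1)$. This gives the formula for $p_{00}$ after $\tau_2$. Before $\tau_2$, both $m\rho\tau^2$ and all the logits $z_{0a}$ are $o(1)$. ∎

### D.5 Stage IV: Proof of Lemma 4.6

Write $\bar\tau_k=(1+k\theta)\tau_3$. On $[\tau_3,\bar\tau_8]$, Lemma 4.5 and the speed limits imply (H). They also give
$$
k_{ja}-k_{j0}=\tau+O(\theta\tau)\qquad(j\text{ tame},\ a\ge1).\tag{14}
$$

**Step 1: token $*$ does not fall behind.** On this interval, assume $p_{0*}\ge1/(2L)$. Let $I=\sum_{j\text{ tame}}(r_*\tau-k_{j*})$. Each summand is nondecreasing and at least $-B$, and $I(\tau_3)=O(m\hat\tau)$. In (12) we have $J\ge c\rho\tau g_0I'$.

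Recall that $\Xi=G/(\rho g_0)\le C$. Combining (5) and (12) gives
$$
\Xi'\le-c\tau I'+Cm\tau/\Lambda^3 .
$$
Integration yields
$$
I\le O(m\hat\tau)+C/\tau_3+Cm\tau_3/\Lambda^3=O(m\tau_3/\Lambda^3).
$$
Hence $z_{0*}=Y+o(1)$. The speed limit gives $z_{0a}\le Y+o(1)$ for all $a$. So the assumption persists, and $p_{00}\asymp e^{-Y}$ for every sample.

**Step 2: the signal rows lock.** Let $E=G+g_0=(1+o(1))g_0$. Add the two equations in (4), and estimate the terms as follows.

- Noise queries and noise keys contribute nonpositive terms, up to $\rho^{100}$.
- The keys $k_{j*}$ of aligned neurons contribute at most $-cm\rho\tau g_0$.
- Signal keys, and the signal queries of non-tame neurons, contribute $o(m\rho\tau g_0)$.

Since $m\rho\tau^2\ge1$, there is a constant $c_1>0$ such that
$$
E'\le-c_1m\rho\tau E-\sum_{j\text{ tame}}\phi_{j0}q_{j0}'.\tag{15}
$$
This holds after $\tau_3$ whenever $p_{0*}\ge1/(2L)$ and (H) has held so far.

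On $[\tau_3,\bar\tau_8]$, Step 1 gives $\sum_{a\ge1}\kappa_{0a}=p_{00}(\bar u_0-u_0)\asymp e^{-Y}$. With (14), every sample and every tame neuron satisfy
$$
ce^{-Y}-C\theta E\le\phi_{j0}/\tau\le Ce^{-Y}+C\theta E.\tag{16}
$$
Let $E_{\max}$ be the maximum of $E$ over the samples. Choose a large constant $K$, and then $\theta$ small.

- If $E_{\max}\ge Ke^{-Y}$, consider a maximizing sample. By (16), the sum in (15) has magnitude at most $c_1m\rho\tau E/2$.
- If $E_{\max}<Ke^{-Y}$, then (16) gives $\phi_{j0}\ge c\tau e^{-Y}/2$ for every sample. Hence $q_{j0}'=\rho$ whatever the weights $w_i$ are, and the sum in (15) is nonnegative.

In both cases $E_{\max}'\le-c_1m\rho\tau E_{\max}/2$. Lemma 4.5 and (3) give $E_{\max}(\tau_3)\le\Gamma^{1-3\theta^2}$. On $[\bar\tau_1,\bar\tau_8]$ we therefore have
$$
E_{\max}\le\Gamma^{1-3\theta^2+c_1\theta/4}\le\lambda .
$$

**Step 3: all tame neurons agree.** From $\bar\tau_1$ on, work for as long as (H) holds and $E_{\max}\le2\lambda$, so that all rows are locked. This period includes $[\bar\tau_1,\bar\tau_8]$. Note that $\tau_{\rm end}\le8\tau_3$.

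For tame $j$ and $a\ge1$, we have $|\chi_{ja}|\ge\rho^{36}$, and $\chi_{ja}$ is positive exactly when $a=*$. In an aligned neuron, $\psi_{ja}$ has the same sign. So $k_{j*}$ increases and the other noise keys decrease, all at full speed. From $\bar\tau_2$ on, aligned neurons have $k_{j*}-k_{ja}\ge\theta\tau_3$ for every $a\ne*$.

By (8), $P_l\ge c\theta m\tau_3g_l$. Then (12) gives $G'\le-c\theta m\tau_3G+\rho^{100}$. As $m\tau_3^2\ge1/\rho$, we get $G\le\rho^{99}$ from $\bar\tau_3$ on.

After $\bar\tau_3$ we thus have $|\psi_{ja}|=o(|\chi_{ja}|)$ in every tame neuron. In all of them, $k_{j*}$ increases and the other noise keys decrease at full speed. Each noise key was $(1+o(1))\tau_3$ at time $\tau_3$. For $\tau\ge\bar\tau_7$ and $a\ne*$, it follows that
$$
k_{j*}-k_{ja}\ge\min\{2(\tau-\bar\tau_7)+\theta\tau_3,\ \tau-7\theta\tau_3\}.\tag{17}
$$

By (8) and (17), every query of every tame neuron, including the signal query, increases at full speed after $\bar\tau_7$. So (H) holds strictly, and (15) shows that $E$ decreases. The assumptions therefore persist up to $\tau_{\rm end}$.

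Finally, $q_{j0}\ge\rho(\tau-15\theta\tau_3)$, and $q_{jl}\ge\tau-2\bar\tau_7-o(\tau)$ for $l\ge1$. Together with (17), these give the stated bounds for small $\theta$. ∎

### D.6 Proof of Theorem 3.2

By Lemma 4.2, it suffices to consider a sign flow up to $\tau_{\rm end}$, which corresponds to $t=2T_{\rm attn}$. For Adam, the transfer changes each attention weight by a factor $1+o(1)$ and each value by at most $\zeta$.

**Part 5.** If $t\ge T_{\rm attn}/\sqrt R$, then $\tau\ge2\hat\tau$. Lemmas 4.4–4.6 give, for $l\ge1$,
$$
1-p_{l*}\le2G/\gamma\le Cn^{-1/10}g_0 .
$$
If $t\ge T_{\rm attn}$, then $\tau\ge2\tau_3$. By Lemma 4.6, and since few neurons are not tame, $z_{0*}-z_{0a}\ge0.8m\rho\tau^2$ for $a\ne*$. As $g_0\le2(1-p_{0*})$, every row satisfies
$$
1-p_{l*}\le Le^{-0.8m\rho\tau^2}.\tag{18}
$$
This proves part 5 on the horizon, because $m\rho\tau^2=mR\eta^2t^2\ge4\Lambda$.

For SignGD, we continue by induction from the last iterate before $\tau_{\rm end}$, at which $\tau\ge4\tau_3$. Suppose the three lower bounds of Lemma 4.6 hold at some iterate. They imply $z_{l*}-z_{la}\ge0.8m\rho\tau^2$ in every row. So (18) holds and all rows are locked. By (2) and (8), the next step increases all queries and the key $k_{j*}$ of each tame neuron at full speed, and decreases its other noise keys. The signal key moves at speed at most $\rho$. Hence the three bounds hold at the next iterate.

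**Part 4.** Lemmas 4.3 and 4.5 give the two formulas up to $\tau_1$ and $\tau_3$, respectively. After those times the corresponding values of $h$ are $o(1)$. So are the attention weights, by $p_{l0}\le2g_l$, Lemmas 4.4 and 4.6, and (18).

**Part 3.** This follows from $U_a=U_a(0)+2r_a\tau$, which for SignGD holds at every step by (2).

**Part 1.** Substituting parts 3 and 4 into $M_i=\sum_{l,a}p_{la}U_a$ gives the margin formula. Its bracket is at least $L-1$, so $M_i\ge\tau$ and $L_S\le e^{-\tau}$ for $\tau\ge1$. Since $m\to\infty$ and $m/R\to0$, uniformly for bounded $\tau$,
$$
M_i=\frac{2(L^2-1)}L\,\tau+o(1).
$$
Solving $\ell(M_i)=\epsilon$ gives the formula for $T$.

**Part 2.** At most $nLs$ coordinates of $v$ move, each by $O(\eta t)$. For a fresh noise token $\xi$,
$$
\mathbb E\langle v,\xi\rangle^2\le\frac{\sigma_p^2s}{d-1}\|v\|_2^2=O\big(\sigma_0^2\sigma_p^2s+n\tau^2/d\big)=o(1).
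$$
Also $\langle v,\mu\rangle=o(1)$ by part 3. Finally, $|f(W,X)|\le L\sum_a|\langle v,x^{(a)}\rangle|$ and $|\ell(x)-\log2|\le|x|$. Therefore $L_{\mathcal D}=\log2+o(1)$. ∎
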